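# The Sharp Perturbation Range for Long Local Steps in Similarity-Aided Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Buttaci and Calafiore proposed a federated method in which each client evaluates its gradient at a mixture of its own iterate, with weight $\beta$, and the models of similar clients. For $L$-smooth, $\mu$-strongly convex losses and $E$ local steps of size $1/(2LE)$, they proved a per-round contraction exponent of order $\mu/L$. Their residual error depends on a gradient bound and grows as $1/\beta^2$. We show that for $4/5<\beta\le2$ the same method tolerates steps of order $1/L$ on every similarity graph, for $E$ up to order $L/\mu$. The exponent then has order $E\mu/L$, and the residual needs neither a gradient bound nor the factor $1/\beta^2$. Both ends of the range are sharp, and we express the lower end through the least eigenvalue of the graph. As a special case, Local SGD tolerates such steps for outer learning rates between $1$ and $4/3$, and can diverge above $4/3$. At the original step size, we identify the exact contraction factor for all $\beta\in[0,1]$ and give a lower bound on the residual.

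## 1 Introduction

In federated learning, a server coordinates $C$ clients to minimize $f(w)=\sum_ip_if_i(w)$, where only client $i$ can access $f_i$. To save communication, each client takes $E$ stochastic gradient steps of size $\gamma$ per round. Let $w_\star$ be the minimizer, $f_\star=f(w_\star)$, and $\bar w_t$ the server model after $t$ rounds. We write
$$\Delta=f(\bar w_0)-f_\star,\qquad S=\sum_ip_i^2,\qquad \Gamma=f_\star-\sum_ip_i\min f_i .$$

Buttaci and Calafiore [1] perturb the local steps using a graph of client similarities. Their main result (Theorem 3 there) assumes that the stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. For $\beta\in(0,1)$ and $\gamma=1/(2LE)$, it gives
$$\mathbb E f(\bar w_t)-f_\star\le\frac{L\Delta}{\mu}\Big[1-\frac{\mu}{(\beta+2)L}\Big]^t+\mathcal O\Big(\frac{S\sigma^2+L\Gamma}{\mu}+\frac{E^2G^2}{\beta^2\mu}\Big).\tag{1}$$
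In this bound, more local steps enlarge the residual and do not improve the contraction.

**Contributions.** We answer two questions about this method.

1. *For which perturbations can $E$ local steps make the contraction $E$ times faster?*
2. *What are the true contraction factor and residual error, and how does the graph enter them?*

Theorem 1 permits steps of order $1/L$ for $\beta\in(\beta_\rho,2]$, where $\beta_\rho\in[3/4,4/5]$ is an explicit function of a lower bound $-\rho$ on the spectrum of the graph. Theorem 2 gives divergent examples for every positive $\beta$ outside $[\beta_\rho,2]$.

At the step size of [1], Theorem 1 doubles the exponent in (1), removes $G$ and $1/\beta^2$, and includes $\beta=0$. Theorem 3 shows that its contraction term is exact. The residual is also tight, in squared distance, when the drift is comparable across clients. Theorem 4 shows that one value of $\beta$ in $[1,2)$ uses client similarity to cancel the leading bias.

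## 2 Related works

The case $\beta=1$ is FedAvg [2]. It has been analyzed without bounded gradients [3, 4], with lower bounds [5, 6], and under second-order heterogeneity [7]. Mangold et al. [8] compute its first-order bias. These results do not cover $\beta\ne1$, where the server update is rescaled and the graph carries memory between rounds. We know of no analysis of the perturbed method other than [1].

**Outer learning rates.** On the graph with weights $p_{in}=p_ip_n$, the method is Local SGD with inner step $\eta=\beta\gamma$ and outer learning rate $1/\beta$. For a fixed outer rate above one, the analyses in [9, 10, 11] need $\eta=\mathcal O(1/(LE))$. The least restrictive condition we know is due to Khaled et al. [12, Theorem 1], for identical convex clients:
$$\eta L\big(1+(1/\beta-1)_+E\big)\le 1/4 .$$
It also forces $\eta=\mathcal O(1/(LE))$ for fixed $\beta<1$. For strongly convex, heterogeneous clients and outer rates between $1$ and $4/3$, we allow $\eta$ of order $\min\{1/L,1/(\mu E)\}$, and we show that $4/3$ cannot be raised. Exact proximal updates permit outer rates up to $2$ (see [13]), as do quadratic losses.

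**Drift correction.** Control variates remove the heterogeneity bias [9] and can accelerate communication [14]. FedInit [15] starts each client on the side of the global model opposite to its previous endpoint. Taking $\beta>1$ has a similar effect, with the neighbors' endpoints in that role.

**Proof techniques.** We treat a round as a regret problem, as in [12], and subtract a drifting reference sequence, as in [16]. Comparing with an earlier iterate and checking a frequency inequality is the Zames–Falb technique, used for optimization methods in [17]. We apply it to whole rounds. Our examples rotate a vector through many projections, as in [18], and use asymmetric curvature to turn spread into bias, as in [6].

## 3 The perturbed algorithmic framework

### 3.1 The graph model

A similarity graph has weights $p_{in}=p_{ni}\ge0$ with total sum one and degrees $p_i=\sum_np_{in}>0$. Its mixing matrix is $P_{in}=p_{in}/p_i$. The graphs of [1] have $p_{ii}=0$, but we also allow self-loops.

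We stack one vector per client and use the inner product $\langle y,y'\rangle=\sum_ip_i\langle y_i,y_i'\rangle$. Then $F(y)=\sum_ip_if_i(y_i)$ has gradient $(\nabla f_i(y_i))_i$. A single vector is identified with the corresponding constant stack. Let $\Pi$ be the weighted averaging projection and $Q=P-\Pi$. The operator $P$ is self-adjoint and $P\Pi=\Pi P=\Pi$.

Fix $\rho\in[0,1]$ such that the spectrum of $P$, and hence that of $Q$, lies in $[-\rho,1]$. The choice $\rho=1$ is always valid.

### 3.2 Formulation

Starting from $u_0^i=\bar w_0$, the method of [1] sets $w_{t,0}^i=\bar w_t$ and iterates
$$
\begin{aligned}
\tilde w_{t,k}^i&=\beta w_{t,k}^i+(1-\beta)u_t^i,& w_{t,k+1}^i&=w_{t,k}^i-\gamma g_{t,k}^i,\\
\bar w_{t+1}&=\sum_ip_iw_{t,E}^i,& u_{t+1}^i&=\sum_nP_{in}w_{t,E}^n .
\end{aligned}\tag{2}
$$
Here $g_{t,k}^i=\nabla f_i(\tilde w_{t,k}^i)+\xi_{t,k}^i$ for $0\le k<E$. We keep these rules and allow any $\beta\ge0$.

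**Lemma 1.** *Put $b=1-\beta$, $\eta=\beta\gamma$, $x_t=\bar w_t$, $y_{t,k}=(\tilde w^i_{t,k})_i$ and $s_t=\gamma\sum_{k<E}g_{t,k}$. Then, with $z_0=0$,*
$$y_{t,0}=x_t+z_t,\quad y_{t,k+1}=y_{t,k}-\eta g_{t,k},\quad x_{t+1}=x_t-\Pi s_t,\quad z_{t+1}=-bQs_t.\tag{3}$$

### 3.3 Intuitive idea of the analysis

For $\beta<1$, the server moves beyond the average endpoint of the local runs in (3). If a long run nearly reverses the error, this overshoot increases the distance to $w_\star$. However, the previous endpoint of each client has low local loss, so the next run must also approach that point. We therefore measure progress toward a point between $w_\star$ and the previous endpoint. For $\beta>\beta_\rho$, this rules out repeated harmful reversals.

## 4 Theoretical analysis

**Assumption 1 (Full participation).** Every client is active in every round.

**Assumption 2 (Bounded variance).** Given all earlier steps, the errors $\xi^i_{t,k}$ are independent across clients, have mean zero, and have second moment at most $\sigma^2$.

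**Assumption 3 (Smoothness and strong convexity).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

**Definition 1 (Drift).** Let $\zeta_i=\nabla f_i(w_\star)$ and $\nu_i=\sum_n(P_{in}-p_n)^2$. We set $D=\sum_ip_iD_i$, where
$$D_i=\beta^2\big(E^2\|\zeta_i\|^2+E\sigma^2\big)+(1-\beta)^2\big(E^2\|(P\zeta)_i\|^2+E\nu_i\sigma^2\big).$$

We always have $\|P\zeta\|^2\le\|\zeta\|^2\le2L\Gamma$ and $\nu_i\le2$.

**Definition 2 (Threshold and contraction factor).** Let $\beta_\rho$ be the larger root of
$$J(\beta)=\beta(4\beta-3)-2\rho(1-\beta)(3\beta-2),\qquad\text{that is,}\qquad \beta_\rho=\frac{3+10\rho+\sqrt{9-4\rho+4\rho^2}}{8+12\rho}.\tag{4}$$
Let $q(\mu)=1-\gamma\mu\sum_{k<E}(1-\beta\gamma\mu)^k$.

The quadratic $J$ increases on $[3/4,1]$, and $J(3/4)\le0\le J(4/5)$. Hence $\beta_\rho\in[3/4,4/5]$, with $\beta_0=3/4$ and $\beta_1=4/5$. Except in Theorem 4 and its proof, $\mathcal O$ and $\Omega$ hide only absolute constants.

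### 4.1 Convergence analysis

**Theorem 1 (Convergence for strongly convex loss).** *Let Assumptions 1 to 3 hold, together with one of the following conditions:*

- *(A) $\beta\in[0,1]$ and $0<\gamma\le\dfrac1{2LE}$;*
- *(B) $\beta\in(\beta_\rho,2]$ and $0<\gamma\le\min\Big\{\dfrac1{\beta L},\dfrac{\beta-\beta_\rho}{5\mu E}\Big\}$.*

*Then, for every $t\ge0$, both of the following bounds hold:*
$$\mathbb E\|\bar w_t-w_\star\|^2\le\frac{2\Delta}{\mu}\,q(\mu)^{2t}+\mathcal O\Big(\frac{\gamma S\sigma^2+L\gamma^2D}{\mu}\Big),\tag{5}$$
$$\mathbb E\|\bar w_t-w_\star\|^2\le\frac{4\Delta}{\mu}\,q(\mu/2)^{2t}+\mathcal O\Big(\frac{\Gamma+\gamma S\sigma^2+L\gamma^2E\sigma^2}{\mu}\Big).\tag{6}$$

Multiplying by $L/2$ bounds the objective gap. Since $1-q(\mu/2)\ge\gamma\mu E/4$, the second bound gives the following counterpart of (1).

**Corollary 1.** *On any graph, take $\beta\in(4/5,2]$ and $\gamma=\min\{1/(\beta L),(\beta-4/5)/(5\mu E)\}$. Then*
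$$\mathbb Ef(\bar w_t)-f_\star\le\frac{2L\Delta}{\mu}\exp\Big(-t\min\Big\{\frac{E\mu}{2\beta L},\frac{\beta-4/5}{10}\Big\}\Big)+\mathcal O\Big(\frac{L\Gamma+E\sigma^2}{\mu}\Big).$$

When the gradient bound of [1] holds, one may take $\sigma\le G$. The faster contraction therefore comes with a residual no larger than that of (1), up to a constant.

### 4.2 Sharpness

**Theorem 2 (Divergence outside the range).** *Fix $\rho\in[0,1]$ and $\beta\in(0,\beta_\rho)\cup(2,\infty)$. There are a four-client graph with spectrum in $[-\rho,1]$ and a constant $K=K(\beta,\rho)$ with the following property. Whenever*
$$E\ge K,\qquad \gamma LE\ge K,\qquad \gamma\mu E\le1/K,$$
*there are losses on $\mathbb R^5$ satisfying Assumption 3 with $\Gamma=0$, and an initial model, for which $\|\bar w_t-w_\star\|$ grows geometrically under exact gradients.*

For $\rho=0$ and $\beta<3/4$, the graph has $P=\Pi$, so the example applies to Local SGD with an outer learning rate. For $\rho=1$ and $\beta<4/5$, it is the four-cycle. The weighting rule of [1] produces this graph from the messages $\pm e_1,\pm e_2$.

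**Theorem 3 (Lower bound on the error).** *Assume (A), $E\ge2$ and $L\ge2\mu$. Fix any graph without self-loops, any $\Delta,\sigma\ge0$, and any vectors $\zeta_i$ with $\sum_ip_i\zeta_i=0$. After appending two zero coordinates to each $\zeta_i$, there is an instance with these data such that, for all $t\ge1/(\gamma\mu E)$,*
$$\mathbb E\|\bar w_t-w_\star\|^2\ge\frac{2\Delta}{\mu}\,q(\mu)^{2t}+\Omega\Big(\frac{\gamma S\sigma^2+L\gamma^2\big(\sum_ip_i\sqrt{D_i}\big)^2}{\mu}\Big).$$

The first term equals that of (5). The second matches (5) whenever $\max_iD_i=\mathcal O(D)$.

### 4.3 Bias cancellation through similarity

**Theorem 4.** *Let Assumptions 1 and 3 hold, with exact gradients and Lipschitz Hessians. Fix the losses, the graph, $E$ and $\beta\in[0,2]$. As $\gamma\to0$,*
$$\limsup_{t\to\infty}f(\bar w_t)-f_\star\le L\gamma^2\Big\|\frac{\beta(E-1)}2\zeta+(1-\beta)EP\zeta\Big\|^2+\mathcal O(\gamma^4).$$
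*For $\beta=2E/(E+1)$, the first term is at most $L\gamma^2E^2\|\zeta-P\zeta\|^2$.*

## 5 Discussion

**The original step size.** At $\gamma=1/(2LE)$, the proof of Theorem 3 in [1] shows that $q(\mu)\le1-\mu/((\beta+2)L)$. Thus (5) gives
$$\mathbb Ef(\bar w_t)-f_\star\le\frac{L\Delta}{\mu}\Big[1-\frac{\mu}{(\beta+2)L}\Big]^{2t}+\mathcal O\Big(\frac{\beta^2\|\zeta\|^2+(1-\beta)^2\|P\zeta\|^2+\sigma^2/E}{\mu}\Big).$$
So the growth as $\beta\to0$, which [1] names as its main theoretical limitation, is not a property of the method.

**How much the perturbation speeds up contraction.** At fixed $\gamma$, we have $1-q(\mu)=\gamma\mu E\,(1-\mathcal O(\beta\gamma\mu E))$, so $\beta$ has only a lower-order effect. At a fixed effective step $\eta=\beta\gamma$, however,
$$1-q(\mu)=\frac{1-(1-\eta\mu)^E}{\beta}.$$
This is $1/\beta$ times the value for FedAvg with step $\eta$. When $E\mu/L$ is small, condition (B) allows $\eta=1/L$ with a gain approaching $1/\beta_\rho\in[5/4,4/3]$. By Theorem 2, no larger gain holds uniformly over long local runs.

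**Two roles of the graph.** Lowering $\beta$ reduces the heterogeneity residual when $\|P\zeta\|$ is small, that is, when each neighborhood represents the whole population. If neighbors are similar, then $P\zeta\approx\zeta$, and Theorem 4 favors $\beta=2E/(E+1)$ instead. When $P\zeta=\zeta$, this choice leaves an objective gap of order at most $\gamma^4$, whereas that of FedAvg is generically of order $\gamma^2$. The Richardson–Romberg method of [8] obtains such a cancellation without a graph, using two runs.

## 6 Limitations

Our results concern the method (2) under full participation. They do not improve the oracle complexity of accelerated or control-variate methods. The residual is shown to be tight only under (A) and in squared distance. The threshold is sharp over graphs with a given spectral bound, and an individual graph may tolerate more. We do not decide the endpoint $\beta=\beta_\rho$, and we report no experiments.

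## 7 Conclusions and future research

For $4/5<\beta\le2$, the perturbed method turns local work into proportionally faster contraction on every graph, until each round contracts by a constant factor. Neither end of this range can be moved. Partial participation, effective steps between $1/L$ and $2/L$, and the exact residual under (B) remain to be studied.

# Appendices

## A Proof of Theorem 1

### A.1 Preliminary results

*Proof of Lemma 1.* We have $w_{t,E}=x_t-s_t$. Hence $x_{t+1}=x_t-\Pi s_t$ and $u_{t+1}=x_t-Ps_t=x_{t+1}-Qs_t$. Substituting these into $y_{t,k}=\beta w_{t,k}+bu_t$ gives (3). ∎

Translate so that $w_\star=0$. To prove (5) and (6) together, we work with a decomposition
$$F(y)=\text{const}+\tfrac\mu2\|y\|^2+\langle\zeta,y\rangle+\Phi(y),\qquad\Pi\zeta=0,\tag{7}$$
where $\Phi$ is nonnegative, convex and $\tilde L$-smooth, with $\tilde L=L-\mu$. In this appendix, $\zeta$ is the vector in (7) and $D$ is computed from it. We choose the decomposition at the end of the proof. Put
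$$\mathcal E=\Phi(0)+\gamma S\sigma^2+L\gamma^2D .$$
Smoothness and nonnegativity give, for every $\epsilon>0$,
$$\|\nabla\Phi(u)\|^2\le2\tilde L\Phi(u),\qquad\Phi(u+v)\le(1+\epsilon)\Phi(u)+(1+\epsilon^{-1})\tfrac L2\|v\|^2.\tag{8}$$

We abbreviate
$$\theta=\gamma\mu E,\quad a=1-\eta\mu,\quad\lambda=a^E,\quad q=q(\mu),\quad m=1-q,\quad\ell=\lambda/q,\quad W=\gamma\sum_{k<E}a^{-2k-1}.$$
Under either (A) or (B), we have $\theta<1/2$, $\beta\theta\le1/2$ and $\eta L\le1$. It follows that
$$\lambda\ge1-\beta\theta\ge\tfrac12,\qquad\lambda\theta\le m\le\theta,\qquad W\le\gamma E/\lambda^2,\qquad\eta/a\le1/\tilde L.$$
The geometric sum gives $\lambda=1-\beta m=q+bm$. Hence $\ell=1+bm/q$ and $\ell-\beta=b/q$.

If $g_{t,k}=\mu y_{t,k}+\iota_{t,k}$, solving the local recursion in (3) yields
$$y_{t,k}=a^k\Big(x_t+z_t-\eta\sum_{j<k}a^{-j-1}\iota_{t,j}\Big),\qquad s_t=m(x_t+z_t)+\gamma\sum_{k<E}a^{E-1-k}\iota_{t,k}.\tag{9}$$
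The trajectory is therefore a linear function of $x_0$ and the inputs $\iota_{t,k}$. With $h_{t,k}=\nabla\Phi(y_{t,k})$, the actual input is the sum of $\zeta+(I-\Pi)\xi_{t,k}$ and $h_{t,k}+\Pi\xi_{t,k}$. We treat these separately.

**Lemma 2 (Local drift).** *The trajectory with $x_0=0$ and input $\zeta+(I-\Pi)\xi_{t,k}$ has $x_t=0$ for all $t$. Its local iterates $e_{t,k}$ satisfy $\mathbb E\|e_{t,k}\|^2\le8\gamma^2D$ for $0\le k\le E$.*

*Proof.* The projection $\Pi$ annihilates both the input and $z_t$, so $x_t=0$. Orthogonality of the noise terms gives
$$\mathbb E\Big\|Q\sum_ka^{E-1-k}\iota_{t,k}\Big\|^2\le B,\qquad B=E^2\|P\zeta\|^2+E\sigma^2\sum_ip_i\nu_i.$$
Since $\|bmQ\|\le1/2$, the recursion for $z_t$ and Minkowski's inequality give $\mathbb E\|z_t\|^2\le4b^2\gamma^2B$. The remaining term of $e_{t,k}$ in (9) has second moment at most $\eta^2(E^2\|\zeta\|^2+E\sigma^2)$. We conclude with $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

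From now on in this appendix, $z_t$ belongs to the trajectory with the actual $x_0$ and input $h_{t,k}+\Pi\xi_{t,k}$. Define
$$r_{t,k}=\gamma a^{-k-1}(h_{t,k}+\Pi\xi_{t,k}),\qquad v_t=\sum_{k<E}r_{t,k}.$$
By (9),
$$y_{t,k}-e_{t,k}=a^k\Big(x_t+z_t-\beta\sum_{j<k}r_{t,j}\Big),\quad x_{t+1}=qx_t-\lambda\Pi v_t,\quad z_{t+1}=-bQ(mz_t+\lambda v_t).\tag{10}$$

**Lemma 3 (Single round progress).** *Let $c_t$ be a square-integrable stack determined before round $t$. Then $R_t=2\langle v_t,x_t+z_t-c_t\rangle-\beta\|v_t\|^2$ satisfies*
$$\mathbb ER_t\ge\gamma\sum_{k<E}a^{-2k-1}\,\mathbb E\Big[2\Phi(y_{t,k})-\frac\eta a\|h_{t,k}\|^2-2\Phi(e_{t,k}+a^kc_t)-\frac\eta aS\sigma^2\Big].$$

*Proof.* Expanding $\|v_t\|^2$ and using (10) gives
$$R_t=\sum_k\Big[2a^{-k}\langle r_{t,k},y_{t,k}-e_{t,k}-a^kc_t\rangle-\beta\|r_{t,k}\|^2\Big].$$
The vectors $y_{t,k}$, $e_{t,k}$, $h_{t,k}$ and $c_t$ are determined before $\xi_{t,k}$. Thus the terms linear in $\xi_{t,k}$ have mean zero, and $\mathbb E\|\Pi\xi_{t,k}\|^2\le S\sigma^2$. It remains to apply the convexity inequality $\langle h_{t,k},y_{t,k}-u\rangle\ge\Phi(y_{t,k})-\Phi(u)$. ∎

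### A.2 Main results for strongly convex analysis

Fix $T\ge1$ and $\alpha\in[0,1/2]$. We take $c_0=\alpha x_0$ and, for $t\ge1$,
$$c_t=\frac\alpha\ell(y_{t-1,E}-e_{t-1,E})=\alpha q\,(x_{t-1}+z_{t-1}-\beta v_{t-1}).$$
Introduce the rescaled variables
$$X_t=q^{-t}x_t,\qquad Z_t=q^{-t}z_t,\qquad M_t=q^{-t}\Pi v_t,\qquad N_t=q^{-t}(I-\Pi)v_t.$$
We regard $Z,M,N$ as sequences on $0\le t<T$, with inner products summed over $t$. Let $U$ be the delay operator, with $(UN)_0=0$ and $(UN)_t=N_{t-1}$. By (10),
$$X_{t+1}=X_t-\ell M_t,\qquad Z=-bQU\Big(\frac mqZ+\ell N\Big),\qquad\|Z\|\le\frac{|b|\lambda}{q-|b|m}\|N\|.\tag{11}$$

The average of $q^{-t}(x_t+z_t-c_t)$ is $(1-\alpha)X_t-\alpha(\ell-\beta)(UM)_t$. Moreover,
$$2\langle M_t,X_t\rangle=\frac{\|X_t\|^2-\|X_{t+1}\|^2}{\ell}+\ell\|M_t\|^2 .$$
Splitting each $R_t$ along $\Pi$ and $I-\Pi$ therefore gives the identity
$$\sum_{t<T}q^{-2t}R_t=\frac{1-\alpha}\ell\big(\|x_0\|^2-\|X_T\|^2\big)+\mathcal Q_1+\mathcal Q_2,\tag{12}$$
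where
$$
\begin{aligned}
\mathcal Q_1&=\big((1-\alpha)\ell-\beta\big)\|M\|^2-2\alpha(\ell-\beta)\langle M,UM\rangle,\\
\mathcal Q_2&=2\langle N,(I-\alpha U)Z+\alpha\beta UN\rangle-\beta\|N\|^2.
\end{aligned}
$$
The next two lemmas treat long steps with $\beta<1$.

**Lemma 4 (Sign of the quadratic terms).** *Assume (B) and $\beta<1$. Put*
$$\delta=\beta-\beta_\rho,\qquad\alpha_\star=\frac{1-\beta_\rho}{2\beta_\rho-1},\qquad\alpha=\alpha_\star-\frac\delta2.$$
*Then $\alpha\in(0,1/2)$, $\mathcal Q_1\le0$ and $\mathcal Q_2\le0$.*

*Proof.* We have $\alpha_\star\in[1/3,1/2]$ and $b,\delta\le1/4$, so $\alpha\in(0,1/2)$. Also $\theta\le\delta/5\le1/20$, which gives $m/q\le\delta$. We claim that
$$\alpha(2\beta-1)\ge b+\delta,\qquad\beta(1-2\alpha)-2b\rho(1-\alpha)\ge\delta/2.\tag{13}$$
The first inequality follows from $\alpha_\star(2\beta-1)=b+\delta+2\alpha_\star\delta$. The left side of the second equals $J(\beta_\rho)/(2\beta_\rho-1)=0$ at $(\beta_\rho,\alpha_\star)$. It is nondecreasing in $\beta$, and its derivative in $\alpha$ is $-2\beta+2b\rho\le-1$. This proves (13).

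By Cauchy–Schwarz and (13),
$$\mathcal Q_1\le\Big[b-\alpha(2\beta-1)+(1+\alpha)\frac{bm}q\Big]\|M\|^2\le\Big(-\delta+\frac38\delta\Big)\|M\|^2\le0.$$

For $\mathcal Q_2$, equation (11) gives $\|Z\|\le\|N\|/3$ and
$$Z=-bQUN-\frac{bm}qQU(Z+bN).$$
The last term has norm at most $\delta\|N\|/6$, so it contributes at most $\delta\|N\|^2/2$ to $\mathcal Q_2$.

To bound the rest, extend $N$ by zero, diagonalize $Q$ and apply Parseval's identity. The rest is at most $\|N\|^2$ times the maximum of
$$\Xi(\tau,\omega)=-\beta+2(\alpha\beta-b\tau)\cos\omega+2\alpha b\tau\cos2\omega$$
over $\tau\in[-\rho,1]$ and real $\omega$. Since $\Xi$ is affine in $\tau$, it suffices to check the endpoints. Note that (13) implies $\alpha\beta\ge b$.

At $\tau=1$, both cosine coefficients are nonnegative. Hence $\Xi\le-1-b+2\alpha\le-\delta$.

At $\tau=-\rho$, the derivative of $\Xi$ with respect to $\cos\omega$ is at least
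$$2\alpha\beta+2b\rho-8\alpha b\rho\ge2(\alpha\beta-b\rho)\ge0 .$$
The maximum is thus attained at $\omega=0$, where (13) gives $\Xi\le-\delta/2$. Adding the two contributions proves $\mathcal Q_2\le0$. ∎

**Lemma 5 (Loss at the local endpoint).** *In the setting of Lemma 4, let $\Psi_t=\mathbb E\Phi(y_{t,E})$ and $\Psi_{-1}=\Phi(x_0)$. Then*
$$\mathbb ER_t\ge W\big(\tfrac32\Psi_t-\Psi_{t-1}-\mathcal O(\mathcal E)\big).$$

*Proof.* Put $y_k^+=y_{t,k}-(\eta/a)h_{t,k}$. Since $\eta/a\le1/\tilde L$,
$$\Phi(y_k^+)\le\Phi(y_{t,k})-\frac\eta{2a}\|h_{t,k}\|^2.\tag{14}$$
We have $y_{t,k+1}=ay_k^+-\eta\zeta-\eta\xi_{t,k}$. By smoothness, the centered noise adds at most $L\eta^2\sigma^2/2$ to the expected value of $\Phi$. We remove the shift $\eta\zeta$ using (8) with $\epsilon=1/(4E)$. Convexity gives $\Phi(ay_k^+)\le\Phi(y_k^+)+\eta\mu\Phi(0)$. Together these give
$$\mathbb E\Phi(y_{t,k+1})\le\Big(1+\frac1{4E}\Big)\mathbb E\Phi(y_k^+)+\mathcal O(\mathcal E/E).$$
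Iterate with (14) and use $\exp(1/4)<4/3$. For every $k<E$ we get $\Psi_t\le\frac43\mathbb E\Phi(y_k^+)+\mathcal O(\mathcal E)$, and therefore
$$\mathbb E\Big[2\Phi(y_{t,k})-\frac\eta a\|h_{t,k}\|^2\Big]\ge\frac32\Psi_t-\mathcal O(\mathcal E).$$

For $t\ge1$, let $\alpha'=a^k\alpha/\ell\le1/2$ and write
$$e_{t,k}+a^kc_t=\alpha'y_{t-1,E}+(1-\alpha')e',\qquad e'=\frac{e_{t,k}-\alpha'e_{t-1,E}}{1-\alpha'}.$$
Lemma 2 and (8) give $\mathbb E\Phi(e')=\mathcal O(\mathcal E)$. By convexity,
$$2\,\mathbb E\Phi(e_{t,k}+a^kc_t)\le\Psi_{t-1}+\mathcal O(\mathcal E).$$
The same argument applies at $t=0$ with $\alpha'=a^k\alpha$, $y_{-1,E}=x_0$ and $e_{-1,E}=0$. Substituting both estimates into Lemma 3 proves the claim. ∎

*Proof of Theorem 1.* We show in three cases that
$$\mathbb E\Big[\sum_{t<T}q^{-2t}R_t-\mathcal Q_1-\mathcal Q_2\Big]\ge-\mathbf 1_{\alpha>0}W\Phi(x_0)-\mathcal O(W\mathcal E)\sum_{t<T}q^{-2t}.\tag{15}$$

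*Case (B) with $\beta<1$.* Choose $\alpha$ as in Lemma 4. Since $q^{-2}\le3/2$ and $\Psi_t\ge0$,
$$\sum_{t<T}q^{-2t}\big(\tfrac32\Psi_t-\Psi_{t-1}\big)\ge-\Phi(x_0).$$
Lemmas 4 and 5 now give (15). In this case we also have $\ell W/(1-\alpha)\le2\gamma E/(q\lambda)\le2/\mu$.

*Case (B) with $\beta\in[1,2]$.* Take $\alpha=0$. Then $\mathcal Q_1=(b/q)\|M\|^2\le0$. Here $q-|b|m=\lambda$, so (11) gives $\|Z\|\le(\beta-1)\|N\|$ and $\mathcal Q_2\le(\beta-2)\|N\|^2\le0$. Lemmas 2 and 3, together with (8), give $\mathbb ER_t\ge-\mathcal O(W\mathcal E)$. This proves (15).

*Case (A).* Take $\alpha=0$ and put $\chi=a/(1-2\theta)$. Then
$$\chi\ge\frac{1-\theta}{1-2\theta}\ge\frac1q\ge1,\qquad\frac a{\gamma\tilde LE}\ge2\chi.$$
Let $v_t^h=\gamma\sum_ka^{-k-1}h_{t,k}$. Lemmas 2 and 3, (8) and Cauchy–Schwarz give
$$\mathbb ER_t\ge\frac1E\Big(\frac a{\gamma\tilde L}-\beta\Big)\mathbb E\|v_t^h\|^2-\mathcal O(W\mathcal E)\ge2b\chi\,\mathbb E\|v_t^h\|^2-\mathcal O(W\mathcal E).$$
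By (11), $\mathcal Q_2\le2b\chi\|N\|^2$, and $N_t=q^{-t}(I-\Pi)v_t^h$. Also $\mathcal Q_1\le b\chi\|M\|^2$, and
$$\mathbb E\|\Pi v_t\|^2\le2\,\mathbb E\|\Pi v_t^h\|^2+2W\gamma S\sigma^2/a.$$
Summing over $t$ proves (15).

*Conclusion.* We have $\ell\le2$ and $Wq^{2T}\sum_{t<T}q^{-2t}\le W/m\le8/\mu$. Combining (12) and (15) yields
$$\mathbb E\|x_T\|^2\le q^{2T}\Big(\|x_0\|^2+\frac2\mu\Phi(x_0)\Big)+\mathcal O\Big(\frac{\mathcal E}\mu\Big)\le\frac{2\Delta}\mu q^{2T}+\mathcal O\Big(\frac{\mathcal E}\mu\Big).\tag{16}$$
The last step uses $\frac\mu2\|x_0\|^2+\Phi(x_0)=\Delta+\Phi(0)$, which follows from (7).

To obtain (5), take $\zeta=\nabla F(0)$ and $\Phi(0)=0$ in (7).

To obtain (6), apply (16) with $\mu/2$ in place of $\mu$, with $\zeta=0$, and with
$$\Phi(y)=F(y)-f_\star-\tfrac\mu4\|y\|^2+2\Gamma.$$
Conditions (A) and (B) are preserved, and $\Phi(0)=2\Gamma$. It remains to check that $\Phi\ge0$. If $w^\circ$ is the stack of local minimizers, then
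$$F(y)\ge f_\star-\Gamma+\tfrac\mu2\|y-w^\circ\|^2 .$$
At $y=0$ this gives $\frac\mu2\|w^\circ\|^2\le\Gamma$. Hence $\frac\mu4\|y\|^2\le\frac\mu2\|y-w^\circ\|^2+\Gamma$, and $\Phi\ge0$ follows. ∎

## B Proof of Theorem 2

### B.1 Preliminary results

A long run of gradient descent on a convex function can act almost as a reflection.

**Lemma 6 (Reflection).** *For every $\epsilon>0$, there are $K_0$ and a function $\phi:\mathbb R^2\to[0,\infty)$ with the following properties. It is convex, $1$-smooth and positively homogeneous of degree two, and it vanishes on $\{(u,0):u\le0\}$. If $0<h\le1$ and $hE\ge K_0$, then $E$ gradient steps of size $h$ from $(1,0)$ stay in the unit disk and end within $\epsilon$ of $(-1,0)$.*

*Proof.* Fix an integer $n\ge3$. Let $H_j$ be the half-plane of polar angles $[j\pi/n,\,j\pi/n+\pi]$. Let $v_j$ be the point with angle $j\pi/n$ and norm $\cos^j(\pi/n)$. Then $v_j$ is the projection of $v_{j-1}$ onto $H_j$, and the segment joining them lies in $H_i$ for $1\le i<j$. For $0<\omega\le1/2$, define
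$$\phi=\frac12\sum_{j=1}^n\omega^j\operatorname{dist}(\cdot,H_j)^2.$$
This function has the stated regularity and vanishes on the stated ray. Its gradient step is nonexpansive and fixes $0$ and $v_n$.

Let phase $j$ consist of $\lceil A/(h\omega^j)\rceil$ steps, where $A>0$. During this phase, compare the run with the points
$$v_j+(1-h\omega^j)^k(v_{j-1}-v_j),$$
which are gradient iterates for the $j$-th term alone. At these points the earlier terms have zero gradient, and the later terms have total gradient norm at most $2\omega^{j+1}$. By nonexpansiveness, each phase adds at most $2\omega(A+1)+\exp(-A)$ to the error.

After $n$ phases, the run therefore remains within $n(2\omega(A+1)+\exp(-A))$ of $v_n$. Since $v_n\to(-1,0)$, it suffices to choose $n$ large, then $A$ large, then $\omega$ small, and $K_0=\sum_j(A\omega^{-j}+1)$. ∎

### B.2 Main construction

*The instance.* Index four clients of equal weight by signs $(\epsilon_i,\epsilon_i')\in\{\pm1\}^2$. Set
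$$P_{in}=\frac{1+\tau\epsilon_i\epsilon_n+\tau'\epsilon_i\epsilon_i'\epsilon_n\epsilon_n'}4,\qquad(\tau,\tau')=\begin{cases}(0,-\rho)&\beta<3/4,\\(-\rho,0)&3/4\le\beta<\beta_\rho,\\(1,0)&\beta>2.\end{cases}$$
The vectors $1,\epsilon,\epsilon\epsilon',\epsilon'$ are eigenvectors of $P$ with eigenvalues $1,\tau,\tau',0$.

For a unit vector $(n_1,n_2)$ with positive entries, let
$$\Upsilon(w)=\phi(n_1w_1+n_2w_2,w_3)+\phi(-n_1w_1+n_2w_2,w_4).$$
When $\beta>2$, we omit the second term. Put $h=\min\{1,\eta L/4\}$, $a=1-\eta\mu$ and $\lambda=a^E$, and define
$$f_i(w)=\frac\mu2\|w\|^2+\frac{ah}\eta\,\Upsilon(w_1,\epsilon_iw_2,\epsilon_i'w_3,\epsilon_i'w_4).$$
For large $K$, we have $0<a<1$ and $\mu\le L/2$. These losses then satisfy Assumption 3 and share the minimizer $0$. By homogeneity, in the signed coordinates of a client, the $k$-th local iterate is $a^k$ times the $k$-th gradient iterate for $\Upsilon$ with step $h$.

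*One round.* Suppose that $x_t=(X,0,0,0)$, $z_t^i=(0,\epsilon_iZ,0,0)$ and $Y=n_1X+n_2Z>0$. Under the first term of $\Upsilon$ alone, the first two signed coordinates are
$$a^k\big((X,Z)-r_kY(n_1,n_2)\big).$$
By Lemma 6, the numbers $r_k\in[0,2]$ do not depend on $(X,Z)$, and $r=r_E$ is close to $2$.

If $n_1\ge n_2$, the first argument of the second term is at most $a^k(2n_2Z-(4n_2^2-1)Y)$ along this run, and its second argument is zero. That term therefore has zero gradient throughout, provided that
$$2n_2Z<(4n_2^2-1)Y.\tag{17}$$

The third coordinates of the client updates are proportional to $\epsilon_i'$, so $\Pi$ and $Q$ annihilate them. By (3), the next state has the same form, with
$$X'=X-\frac{(1-\lambda)X+\lambda rn_1Y}\beta,\qquad Z'=-b\tau\,\frac{(1-\lambda)Z+\lambda rn_2Y}\beta.\tag{18}$$
By choosing $\phi$ and then $K$, we can bring $(\lambda,r)$ arbitrarily close to $(1,2)$. A simple real eigenvalue and its eigenvector depend continuously on the matrix. It therefore suffices to find, at $(\lambda,r)=(1,2)$, a simple eigenvalue above one whose eigenvector satisfies the required strict inequalities.

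*Growth for $\beta<\beta_\rho$.* Put $\rho'=-\tau$ and choose $n_2^2\le1/2$ with
$$\frac\beta{4(\beta-b\rho')}<n_2^2<\frac b{1-2b\rho'}.\tag{19}$$
For $\beta<3/4$, this interval is $(1/4,b)$. For $\beta\ge3/4$, it is nonempty exactly when $J(\beta)<0$, and its upper end is at most $1/2$. So the choice is always possible.

We seek a solution of $(-X',Z')=\Lambda(X,Z)$ with $Y=1$. By (18), this means
$$X=\frac{2n_1}{\beta(1+\Lambda)},\qquad Z=\frac{2b\rho'n_2}{\beta\Lambda},\qquad\frac{2n_1^2}{1+\Lambda}+\frac{2b\rho'n_2^2}\Lambda=\beta.$$
The left side of the last equation decreases to zero as $\Lambda$ grows. By the upper bound in (19), it exceeds $\beta$ at $\Lambda=1$. Hence there is a root $\Lambda>1$, and the lower bound in (19) gives (17). The map $(X,Z)\mapsto(-X',Z')$ has determinant $-2b\rho'n_2^2/\beta\le0$, so $\Lambda$ is simple.

The function $\Upsilon$ is invariant under changing the sign of $w_1$ while exchanging $w_3$ and $w_4$. The next round is therefore the mirror image of this one, scaled by $\Lambda$. Thus $\|x_t\|$ is multiplied by $\Lambda$ in every round.

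*Growth for $\beta>2$.* Here condition (17) is not needed. At $n_1=0$, the map (18) has eigenvalues $1$ and $2(\beta-1)/\beta>1$. For small $n_1>0$, it thus has a simple eigenvalue $\Lambda>1$ whose eigenvector has $Y>0$. Since $(\Lambda-1)X=-2n_1Y/\beta$, we have $X\ne0$. Again $\|x_t\|$ grows geometrically.

*Initialization.* The method starts with $z_0=0$, so we must reach the eigenvector from such a state. Carry out the construction above with $(2\mu,L/2)$ in place of $(\mu,L)$. Add a fifth coordinate with loss $\mu_5w_5^2/2$, where $\mu_5\in[2\mu,3\mu]$, and start from $(0,0,0,0,R)$.

At step $(t,k)$, the fifth coordinate equals $q_5^ta_5^kR$, where $a_5=1-\eta\mu_5$ and $q_5=1-(1-a_5^E)/\beta$ lie in $(0,1)$. Since $\beta\ne1$, each equation $q_5^t=a_5^j$ with $t\ge1$ and $j\ge0$ is a nontrivial polynomial equation in $a_5$. Choose $\mu_5$ to avoid their countably many roots. The value $a_5^{E-1}$ is then attained only at $(t,k)=(0,E-1)$. It is isolated, because the values $q_5^ta_5^k$ accumulate only at zero.

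Let $\hat y=(0,0,0,0,a_5^{E-1}R)$, and add to $f_i$ the term
$$\langle\kappa_i,w-\hat y\rangle\,\psi\big((w-\hat y)/R\big).$$
Here $\kappa_i\in\mathbb R^4\times\{0\}$, and $\psi$ is a smooth bump with $\psi(0)=1$. Choose its support so small that the term vanishes near the origin and near every other query point. The Hessian of this term tends to zero uniformly as $R\to\infty$. For large $R$, Assumption 3 therefore holds with $(\mu,L)$, and the common minimizer is still $0$.

The only effect of the term is to make $s_0=\gamma\kappa$ in the first four coordinates. We can thus give $(x_1,z_1)=(-\Pi s_0,-bQs_0)$ any value of $X$ and, when $\tau\ne0$, any value of $Z$. When $\tau=0$, the eigenvector has $Z=0$. In all cases the growing orbit begins at $t=1$. ∎

## C Proof of Theorems 3 and 4

### C.1 The lower bound

*Proof of Theorem 3.* We take the direct sum of two instances, each with Gaussian noise of variance $\sigma^2/2$ along one direction. Recall that $\theta=\gamma\mu E$, which is now at most $1/4$.

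*First instance.* Let $f_i(w)=\mu w^2/2$ on $\mathbb R$, and start at $\sqrt{2\Delta/\mu}$. By (9),
$$x_{t+1}=qx_t-\gamma\sum_ka^{E-1-k}\Pi\xi_{t,k}.$$
For $t\ge1/\theta$, this gives
$$\mathbb Ex_t^2\ge\frac{2\Delta}\mu q^{2t}+\frac{\gamma^2ES\sigma^2}8\cdot\frac{1-q^{2t}}{1-q^2}\ge\frac{2\Delta}\mu q^{2t}+\Omega\Big(\frac{\gamma S\sigma^2}\mu\Big).$$

*Second instance.* Let $\epsilon^2=\mu/(L-\mu)\le1$, and let $\mathcal K=\{(u,v):\|v\|\le\epsilon u\}$ with $u$ scalar. Define
$$f_i(u,v)=\frac\mu2(u^2+\|v\|^2)+\langle\zeta_i,v\rangle+\frac{L-\mu}2\operatorname{dist}\big((u,v),\mathcal K\big)^2.$$
The noise acts on $v$, and the run starts at the global minimizer $0$.

The gradient of $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ is zero on $\mathcal K$ and equals $(u,v)$ when $u\le-\epsilon\|v\|$. Elsewhere it equals
$$\frac{\|v\|-\epsilon u}{1+\epsilon^2}\Big(-\epsilon,\frac v{\|v\|}\Big).$$
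Put $\mu'=\mu+\mu/(1+\epsilon^2)\le2\mu$. In all three regions,
$$\|\nabla_vf_i-\zeta_i\|\le L\|v\|,\qquad\partial_uf_i\le\mu'u-\tfrac13\sqrt{\mu L}\,\|v\|.\tag{20}$$

For a random stack, write $\|v\|_1=\sum_ip_i\mathbb E\|v_i\|$. Let $v_{t,k}$ be the $v$-part of $y_{t,k}$, and put $B_t=\sum_{k<E}\|v_{t,k}\|_1$. Let $\bar u_t$ be the expected $u$-coordinate of $x_t$. Applying (9) with $\mu'$, and then (20), we obtain $\bar u_t\ge0$ and
$$\bar u_{t+1}\ge(1-2\theta)\bar u_t+\tfrac\gamma6\sqrt{\mu L}\,B_t.\tag{21}$$

To bound $B_t$ from below, define for $t\ge1$
$$d_{t,k}=bQ\sum_{j<E}(\zeta+\xi_{t-1,j})+\beta(I-\Pi)\sum_{j<k}(\zeta+\xi_{t,j}).$$
Both $Q$ and $I-\Pi$ have norm at most $2$ for $\|\cdot\|_1$. Applying $I-\Pi$ to (3) and using (20) gives
$$\gamma\|d_{t,k}\|_1\le2\|v_{t,k}\|_1+2\gamma L(B_{t-1}+B_t).$$
Since $2\gamma LE\le1$, summing over $k$ gives $\gamma\sum_k\|d_{t,k}\|_1\le3(B_{t-1}+B_t)$.

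The vector $d_{t,k}^i$ has mean $bE(P\zeta)_i+\beta k\zeta_i$ and a one-dimensional Gaussian part. A graph without self-loops has $p_i\le1/2$, so the variance of this part is at least
$$\frac{\sigma^2}2\Big(b^2E\nu_i+\frac{\beta^2k}4\Big).$$
The expected norm of $d^i_{t,k}$ is at least the norm of its mean. By symmetry, it is also at least $\sqrt{2/\pi}$ times the standard deviation.

Pairing $k$ with $E-1-k$ shows that the average norm of the mean is at least $\beta(E-1)\|\zeta_i\|/4$. By the triangle inequality, it is also at least $bE\|(P\zeta)_i\|-\beta E\|\zeta_i\|$. Since $E\ge2$, these bounds give
$$\frac1E\sum_k\mathbb E\|d_{t,k}^i\|=\Omega\big(\sqrt{D_i}\big),\qquad\text{and hence}\qquad B_{t-1}+B_t=\Omega\Big(\gamma E\sum_ip_i\sqrt{D_i}\Big).$$

Finally, unroll (21) over the last $\lfloor1/\theta\rfloor\ge4$ rounds. Each has weight at least $1/16$. Grouping consecutive rounds in pairs gives
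$$\bar u_t=\Omega\Big(\gamma\sqrt{L/\mu}\,\sum_ip_i\sqrt{D_i}\Big).$$
We square, apply Jensen's inequality, and add the contribution of the first instance. ∎

### C.2 The leading bias

*Proof of Theorem 4.* Constants may now depend on the fixed problem and on $E$. Take $w_\star=0$. For small $\gamma$, Theorem 1 applies and gives $\limsup_t\|x_t\|=\mathcal O(\gamma)$. With $Y_t=\max_k\|y_{t,k}\|$, equation (3) implies
$$Y_t\le\|x_t\|+\gamma E(\|\zeta\|+LY_{t-1})+2\gamma E(\|\zeta\|+LY_t).$$
Hence $\limsup_tY_t=\mathcal O(\gamma)$. For large $t$, we therefore have $g_{t,k}=\zeta+\mathcal O(\gamma)$ and
$$y_{t,k}=x_t-\gamma(bEP\zeta+\beta k\zeta)+\mathcal O(\gamma^2).$$

Let $\bar e=-\gamma\big(bEP\zeta+\frac{\beta(E-1)}2\zeta\big)$, and expand $\nabla F$ at $x_t+\bar e$. The terms of order $\gamma$ cancel when we average over $k$, so
$$\frac1E\sum_kg_{t,k}=\nabla F(x_t+\bar e)+\mathcal O(\gamma^2).$$
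Thus $x_t$ follows gradient descent with step $\gamma E$ on the strongly convex function $x\mapsto F(x+\bar e)$, with gradient error $\mathcal O(\gamma^2)$. The exact step contracts by $1-\gamma E\mu$. Hence $\limsup_t\|x_t-\hat x\|=\mathcal O(\gamma^2)$, where $\hat x$ minimizes this function.

Put $\hat y=\hat x+\bar e$, so that $\Pi\nabla F(\hat y)=0$. Smoothness and convexity give
$$f(\hat x)\le F(\hat y)-\langle\nabla F(\hat y),\bar e\rangle+\tfrac L2\|\bar e\|^2,\qquad f_\star\ge F(\hat y)-\langle\nabla F(\hat y),\bar e\rangle.$$
Therefore $f(\hat x)-f_\star\le\frac L2\|\bar e\|^2$. Applying (8) to $f-f_\star$ with $\epsilon=1$ proves the bound. For $\beta=2E/(E+1)$, we have
$$\bar e=-\gamma\,\frac{E(E-1)}{E+1}\,(\zeta-P\zeta),$$
which gives the last claim. ∎
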